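\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Mcal}{\mathcal{M}}

\begin{document}

\title{Transitions in concave matchings on the line:\\
a short proof and a quadratic lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two collections of $n$ real points are matched so as to minimise the sum of the
$p$-th powers of the distances. Buklei proved that the largest number of times
the optimum can change, as $p$ runs through $(0,1)$, is at least of order
$n\alpha(n)$ and at most $n^{O(\log n)}$. We give a short, self-contained proof
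of this theorem, which also raises the lower bound to $\lfloor n/4\rfloor^2-1$.
For the lower bound, lower envelopes of segments are replaced by one explicit
configuration and a Taylor expansion. For the upper bound, we shorten Buklei's
recursion and apply it to all configurations at once.
\end{abstract}

\section{Introduction}

\subsection{The model}

A \emph{configuration} of $n$ pairs consists of real numbers $x_1,\dots,x_n$ and
$y_1,\dots,y_n$, not necessarily distinct. A \emph{matching} $\pi\in S_n$ joins
each $x_i$ to $y_{\pi(i)}$ by an \emph{arc}. For $0<p<1$ we write
\[
C_p(\pi)=\sum_{i=1}^n|x_i-y_{\pi(i)}|^p,
\qquad F(p)=\min_{\pi\in S_n}C_p(\pi),
\]
and call $\pi$ \emph{optimal} at $p$ if $C_p(\pi)=F(p)$.

\subsection{Main question}

Each $C_p(\pi)$ is real analytic in $p$, but their minimum need not be. Following
Buklei \cite{Buklei}, we call $p\in(0,1)$ a \emph{transition} if $F$ is not real
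analytic at $p$. Let $V_n^*$ be the supremum of the number of transitions over
all configurations of $n$ pairs. The question is how fast $V_n^*$ grows.

\subsection{Main result}

All logarithms are natural unless a base is shown.

\begin{theorem}\label{thm:main}
For every $n\ge4$,
\[
\lfloor n/4\rfloor^2-1\;\le\;V_n^*\;\le\;n^{20\log n}.
\]
\end{theorem}

The inverse Ackermann function satisfies $\alpha(n)=O(n)$. Hence
Theorem~\ref{thm:main} contains the main theorem of \cite{Buklei}, which states
that $c_1n\alpha(n)\le V_n^*\le n^{c_2\log n}$ for some constants $c_1,c_2>0$ and
all large $n$. We do not determine whether $V_n^*$ is bounded by a polynomial.

\subsection*{Structure of the paper}

Section~\ref{sec:literature} describes earlier work and the ideas taken from it.
Section~\ref{sec:tools} proves two classical facts, which are needed only for the
upper bound in Section~\ref{sec:upper}. The lower bound, in
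Section~\ref{sec:lower}, can be read independently. No proof relies on a cited
result.

\section{Literature review}\label{sec:literature}

The basic structural fact about concave transport on the line is that optimal
arcs do not cross; see McCann \cite{McCann}. It underlies the algorithms of Delon,
Salomon and Sobolevski \cite{DSS} and the labour market model of Boerma,
Tsyvinski, Wang and Zhang \cite{BTWZ}.

The closest work is that of Buklei \cite{Buklei}, who posed the problem of
counting transitions. His upper bound first reduces to alternating configurations
by a decomposition into layers. It then splits a non-crossing matching into two
parts of comparable size and recurses. Section~\ref{sec:upper} is the same
recursion, and we claim no new idea there. We only remove the reduction to layers
and find the split by the usual minimal-choice argument for tree separators.
Recursions of this kind go back to Gusfield's bound for parametric shortest paths
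\cite{Gusfield}; see \cite{GR} for an account.

The lower bound in \cite{Buklei} starts from the theorem of Wiernik and Sharir
\cite{WS} that the lower envelope of $n$ segments can have $\Omega(n\alpha(n))$
pieces. The segments are approximated by exponential sums, and these sums are then
realised by a chain of points with one distant partner. We keep two devices from
that last step. Points placed near the midpoints of a chain turn matching costs
into partial sums, and taking positive increments before negative ones excludes
unwanted partial sums. The new step is to use \emph{two} chains and to exploit the
curvature of the cost of the arc between them. In \cite{Buklei} the variation of
the long arc is an error term. Here it produces the transitions, so the segments
and their approximation are no longer needed.

Our two chains behave like the digits of a counter. Coupling digits in this way is
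in the spirit of the lower bounds for parametric shortest paths by Carstensen
\cite{Carstensen}, Mulmuley and Shah \cite{MS}, and Gajjar and Radhakrishnan
\cite{GR}. We also use the familiar fact that the cost becomes logarithmic, after
normalisation, as $p\to0$; compare \cite{HJW}.

\section{Set-up and tools}\label{sec:tools}

List all points of a configuration as $z_1\le\dots\le z_{2n}$, breaking ties in a
fixed way. Each point retains its \emph{type}, $x$ or $y$. A matching is
\emph{non-crossing} if it has no two arcs $z_az_c$ and $z_bz_d$ with $a<b<c<d$.

\begin{lemma}[see \cite{McCann}]\label{lem:noncrossing}
For every $p\in(0,1)$, some optimal matching is non-crossing.
\end{lemma}

\begin{proof}
Suppose first that the points are distinct, and take two crossing arcs as above.
If $z_a$ and $z_b$ have different types, replace the arcs by $z_az_b$ and
$z_cz_d$, which shortens both. Otherwise replace them by $z_az_d$ and $z_bz_c$.
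This preserves the sum of the two lengths and moves them further apart, so the
cost drops by strict concavity. Thus no optimal matching has a crossing.

In general, move each $z_k$ to $z_k+k\delta$. One non-crossing matching is then
optimal along a sequence $\delta\downarrow0$, and by continuity it is optimal at
$\delta=0$.
\end{proof}

\begin{lemma}[see \cite{Jameson}]\label{lem:zeros}
For two matchings $\pi,\pi'$, the function $C_p(\pi)-C_p(\pi')$ either vanishes
identically or has at most $2n-1$ zeros in $(0,1)$.
\end{lemma}

\begin{proof}
If not identically zero, the function equals $\sum_{j=1}^k a_jb_j^p$ with
$1\le k\le2n$, nonzero $a_j$ and distinct $b_j>0$. Such a sum has at most $k-1$
real zeros, by induction on $k$: divide by $b_k^p$, differentiate, and apply
Rolle's theorem.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

A \emph{block} of a matching is a nonempty set of consecutive points that are
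matched among themselves. Its \emph{size} is its number of arcs.

\begin{lemma}\label{lem:block}
For $n\ge2$, every non-crossing matching has a block of size $r$ with
$n/3<r\le2n/3$.
\end{lemma}

\begin{proof}
The whole configuration is a block, so we can choose a block of least size
$r>n/3$. If $r=1$, we are done. Otherwise consider the partner of its first point.
If this is its last point, the points in between form a block. Then $r-1\le n/3$,
and $r\le2(r-1)\le2n/3$. If not, cutting just after the partner gives two blocks,
each of size at most $n/3$.
\end{proof}

Put $T(s)=s^{20\log s}$, an increasing function of $s\ge1$.

\begin{lemma}\label{lem:upper}
For every configuration of $n$ pairs, $(0,1)$ can be cut into at most $T(n)$ open
intervals, on each of which one matching is optimal throughout.
\end{lemma}

\begin{proof}
We use induction on $n$; the case $n=1$ is trivial. For $n\ge2$, let $\Gamma$
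consist of all sets $I$ of consecutive points that contain $r$ points of each
type, for some $r$ with $n/3<r\le2n/3$. Such a set has one odd and one even end
index, so $|\Gamma|\le n^2$. Both $I$ and its complement $I^c$ are configurations
of at most $2n/3$ pairs. Write $F^I$ and $F^{I^c}$ for their minimum costs.
Lemmas~\ref{lem:noncrossing} and~\ref{lem:block} give
\[
F(p)=\min_{I\in\Gamma}\bigl(F^I(p)+F^{I^c}(p)\bigr).
\]
Apply the induction hypothesis to every $I$ and $I^c$, and make all the resulting
cuts. This leaves at most $2n^2T(2n/3)$ intervals. On each of them, $F$ is the
minimum of the costs of at most $n^2$ fixed matchings. Cut the interval again
wherever two non-identical cost functions in this list meet. By
Lemma~\ref{lem:zeros} there are at most $\binom{n^2}{2}(2n-1)<n^5$ such points, and
between them the order of the costs is constant. Since $20\log(3/2)>8$, the total
number of intervals is at most
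\[
2n^7\,T(2n/3)\le n^{8+20\log(2n/3)}\le T(n).\qedhere
\]
\end{proof}

The function $F$ is analytic on each of these intervals, so $V_n^*\le T(n)$.

\section{Proof of the lower bound}\label{sec:lower}

We first outline the construction, which has three steps.

\medskip\noindent
\emph{Step 1. Chains.} We build a cluster that leaves one point unmatched, at a
cost that we can prescribe as a function of the position of that point.

\medskip\noindent
\emph{Step 2. Two chains.} We place two such clusters a large distance $L$ apart.
An optimal matching is then determined by its one long arc, from $-u$ to $L+v$.

\medskip\noindent
\emph{Step 3. Completing the square.} Let $t$ be a rescaling of $p$. After the
leading terms cancel, the two chains and the long arc contribute
\begin{equation}\label{eq:square}
(u^2-tu)+(v^2+tv)-\tfrac12(u+v)^2=\tfrac12(u-v-t)^2-\tfrac12t^2 .
\end{equation}
So the optimum makes $u-v$ as close to $t$ as possible. With $u$ on a coarse grid
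and $v$ on a fine one, $u-v$ takes quadratically many values.

\medskip
Fix $n\ge4$ and put $m=\lfloor n/4\rfloor$. For small $\eps>0$, set
\[
L=\eps^{-2},\qquad p=\frac{t\eps^3}{\log2},\qquad t\in\{3,6,\dots,3m^2\}.
\]
The configuration will depend on $\eps$ but not on $t$. All asymptotic notation
refers to $\eps\to0$ with $n$ fixed.

It is convenient to charge $\phi(d)=(d^p-1)/p$ for an arc of length $d$. The total
\emph{charge} of a matching is $\Phi(\pi)=(C_p(\pi)-n)/p$, which has the same
minimisers as $C_p$. The mean value theorem for $s\mapsto e^{ps}/p$ gives, for
$d,d'>0$,
\begin{equation}\label{eq:mvt}
\phi(d)-\phi(d')=\xi^p\log(d/d')\qquad\text{for some $\xi$ between $d$ and $d'$.}
\end{equation}

\subsection{The cost of a chain}

\begin{definition}
A \emph{chain} with steps $(a,b)$ has \emph{nodes} $0=w_0<w_1<\dots<w_K$. The
length $\ell_k$ of its $k$-th \emph{link} $[w_{k-1},w_k]$ is $a$ for odd $k$ and
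$b$ for even $k$. Put
\[
G_k=-\eps^2w_k+\eps^4w_k^2+
\begin{cases}(a+b)\eps&\text{if $k$ is odd,}\\0&\text{if $k$ is even.}\end{cases}
\]
The $k$-th link contains one further point, its \emph{marker} $\mu_k$, defined by
\[
\log\frac{\mu_k-w_{k-1}}{w_k-\mu_k}=G_k-G_{k-1}.
\]
\end{definition}

Each marker lies within $O(\eps)$ of the midpoint of its link. Suppose that every
marker is to be matched to an end of its own link, with $w_k$ left free. There is
exactly one way to do this: $\mu_l$ is matched to $w_{l-1}$ for $l\le k$, and to
$w_l$ for $l>k$. Let $A_k$ be the total charge of these arcs.

\begin{lemma}\label{lem:chain}
For fixed $a$, $b$ and $K$,
\[
A_k-A_0=
\begin{cases}
(a+b)\eps+O(\eps^2)&\text{if $k$ is odd,}\\[2pt]
-\eps^2w_k+\eps^4\bigl(w_k^2+t\,w_k\log_2(a/b)\bigr)+O(\eps^5)&\text{if $k$ is even.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Passing from $A_{k-1}$ to $A_k$ changes only the partner of $\mu_k$. By
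\eqref{eq:mvt},
\[
A_k-A_{k-1}=\phi(\mu_k-w_{k-1})-\phi(w_k-\mu_k)=\xi^p\,(G_k-G_{k-1}),
\]
where $\xi=\ell_k/2+O(\eps)$. Since $p=O(\eps^3)$, we have
$\xi^p=1+p\log(\ell_k/2)+O(\eps^4)$. Also
$G_k-G_{k-1}=(-1)^{k-1}(a+b)\eps+O(\eps^2)$. Therefore
\[
A_k-A_{k-1}=G_k-G_{k-1}+(-1)^{k-1}(a+b)\,\eps p\log(\ell_k/2)+O(\eps^5).
\]
Summing, with $G_0=0$, gives $A_k-A_0=G_k+O(\eps^4)$, which settles the odd case.
For $k=2i$, the logarithmic terms add up to
$i(a+b)\,\eps p\log(a/b)=\eps^4\,t\,w_k\log_2(a/b)$.
\end{proof}

\subsection{Constructing the configuration}

The configuration consists of two chains.
\begin{itemize}
\item The \emph{left chain} has steps $(m,2m)$ and $n-2m+1$ links, and is
reflected by $w\mapsto-w$. Its nodes are $x$-points and its markers are
$y$-points.
\item The \emph{right chain} has steps $(2,1)$ and $2m-2$ links, and is translated
by $w\mapsto L+w$. Its nodes are $y$-points and its markers are $x$-points.
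\end{itemize}
There are $n$ points of each type. Given nodes $-u$ and $L+v$, let $\Mcal_{u,v}$ be
the matching that joins them and matches every marker to an end of its own link;
see Figure~\ref{fig:chains}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.6cm,y=0.6cm]
\draw[gray] (-14.5,0)--(1,0) (4,0)--(8.5,0);
\draw[gray,dotted] (1,0)--(4,0);
\foreach \a/\b in {-14/-13,-12/-10,-8/-7,-4/-2,-1/0,5/6,7/7.5}
  {\draw (\a,0) to[out=80,in=100] (\b,0);}
\draw[thick] (-6,0) .. controls (-5,3) and (7,3) .. (8,0);
\foreach \a in {-14,-12,-8,-6,-2,0,6,7.5} {\fill (\a,0) circle (2pt);}
\foreach \a in {-13,-10,-7,-4,-1,5,7,8} {\draw[fill=white] (\a,0) circle (2pt);}
\node[below] at (-6,-0.1) {$-u$};
\node[below] at (0,-0.1) {$0$};
\node[below] at (5,-0.1) {$L$};
\node[below] at (8,-0.1) {$L+v$};
\end{tikzpicture}
\caption{The matching $\Mcal_{6,3}$ for $n=8$. The $x$-points are black and the
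$y$-points are white.}
\label{fig:chains}
\end{figure}

\begin{lemma}\label{lem:candidates}
For small $\eps$, every optimal matching is one of the $\Mcal_{u,v}$.
\end{lemma}

\begin{proof}
Every distance $d$ between two points lies in $[1/3,2L]$. So \eqref{eq:mvt} with
$d'=1$ gives $\phi(d)=\log d+O(p\log^2L)=\log d+o(1)$. In particular,
\[
\Phi(\Mcal_{u,v})=\log L+\sum_{\text{links}}\log(\ell/2)+o(1),
\]
where $\ell$ is the length of the link. A matching with two or more arcs between
the chains has charge at least $2\log L-O(1)$, so it is not optimal. Each chain
has one more node than it has markers. Hence an optimal matching has exactly one
arc between the chains, this arc joins two nodes, and every marker is matched to a
node of its own chain.

A marker is at distance $\ell/2+o(1)$ from the ends of its link, and at least
$\ell/2+1+o(1)$ from all other nodes. If some marker were matched outside its
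link, then, as $\ell\le2m$, the total charge would exceed the displayed value by
at least $\log(1+1/m)+o(1)$.
\end{proof}

\subsection{Counting the transitions}

\begin{lemma}\label{lem:counter}
For small $\eps$, the following holds for each $q\in\{1,\dots,m^2\}$. Write
$q=mi-j$ with $1\le i\le m$ and $0\le j<m$. Then $\Mcal_{3mi,\,3j}$ is the unique
optimal matching at $t=3q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:candidates}, it suffices to compare the matchings $\Mcal_{u,v}$.
For the long arc, \eqref{eq:mvt} gives
\begin{align*}
\phi(L+u+v)-\phi(L)&=\bigl(1+O(\eps^3\log L)\bigr)\log\bigl(1+\eps^2(u+v)\bigr)\\
&=\eps^2(u+v)-\tfrac12\eps^4(u+v)^2+o(\eps^4).
\end{align*}
To obtain $\Phi(\Mcal_{u,v})-\Phi(\Mcal_{0,0})$, we add the contributions of the
two chains from Lemma~\ref{lem:chain}. If either node has odd index, the sum is at
least $3\eps+O(\eps^2)>0$, so $\Mcal_{u,v}$ is not optimal. If both have even
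index, the terms of order $\eps^2$ cancel. Since $\log_2(a/b)$ is $-1$ on the left
and $+1$ on the right, \eqref{eq:square} yields
\[
\Phi(\Mcal_{u,v})-\Phi(\Mcal_{0,0})
=\tfrac12\eps^4\bigl((u-v-t)^2-t^2\bigr)+o(\eps^4).
\]
At nodes of even index, $u$ is a multiple of $3m$ and $v\in\{0,3,\dots,3(m-1)\}$.
The left chain has more than $2m$ links, so all of $u=0,3m,\dots,3m^2$ occur. Thus
exactly one pair satisfies $u-v=3q$, namely $(u,v)=(3mi,3j)$. At $t=3q$ it is the
unique minimiser of the main term. There are finitely many $u$, $v$ and $q$, so
one small $\eps$ works for all of them.
\end{proof}

Fix such an $\eps$, small enough that the exponents $p_q=3q\eps^3/\log2$ all lie
in $(0,1)$. Let $\pi_q$ be the unique optimal matching at $p_q$. By
Lemma~\ref{lem:counter}, the matchings $\pi_1,\dots,\pi_{m^2}$ are distinct.

By uniqueness and continuity, $F(p)=C_p(\pi_q)$ for $p$ near $p_q$. If $F$ were
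analytic on $(p_q,p_{q+1})$, this equality would extend to the whole interval, and
by continuity to $p_{q+1}$. That contradicts the uniqueness of $\pi_{q+1}$. Hence
each of the $m^2-1$ intervals $(p_q,p_{q+1})$ contains a transition, and
$V_n^*\ge m^2-1$. This completes the proof of Theorem~\ref{thm:main}.

{\small
\begin{thebibliography}{99}

\bibitem{BTWZ}
J.~Boerma, A.~Tsyvinski, R.~Wang and Z.~Zhang.
Composite sorting. Preprint.

\bibitem{Buklei}
G.~Buklei.
Transitions in optimal matchings with concave costs on the line.
arXiv:2611.37875, 2026.

\bibitem{Carstensen}
P.~J. Carstensen.
\emph{The complexity of some problems in parametric linear and combinatorial
programming}. PhD thesis, University of Michigan, 1983.

\bibitem{DSS}
J.~Delon, J.~Salomon and A.~Sobolevski.
Local matching indicators for transport problems with concave costs.
\emph{SIAM J. Discrete Math.} 26 (2012), 801--827.

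\bibitem{GR}
K.~Gajjar and J.~Radhakrishnan.
Parametric shortest paths in planar graphs.
\emph{Proc. FOCS}, 2019. arXiv:1811.05115.

\bibitem{Gusfield}
D.~Gusfield.
\emph{Sensitivity analysis for combinatorial optimization}.
PhD thesis, University of California, Berkeley, 1980.

\bibitem{HJW}
A.~E. Holroyd, S.~Janson and J.~W\"astlund.
Minimal matchings of point processes.
\emph{Probab. Theory Related Fields} 184 (2022), 571--611.

\bibitem{Jameson}
G.~J.~O. Jameson.
Counting zeros of generalised polynomials: Descartes' rule of signs and
Laguerre's extensions.
\emph{Math. Gazette} 90 (2006), 223--234.

\bibitem{McCann}
R.~J. McCann.
Exact solutions to the transportation problem on the line.
\emph{Proc. R. Soc. Lond. A} 455 (1999), 1341--1380.

\bibitem{MS}
K.~Mulmuley and P.~Shah.
A lower bound for the shortest path problem.
\emph{J. Comput. System Sci.} 63 (2001), 253--267.

\bibitem{WS}
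A.~Wiernik and M.~Sharir.
Planar realizations of nonlinear Davenport--Schinzel sequences by segments.
\emph{Discrete Comput. Geom.} 3 (1988), 15--47.

\end{thebibliography}
}

\end{document}
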